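# Nearly Most Expressive Higher-Order Link Prediction in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher order link prediction asks which node sets are hyperedges missing from an observed hypergraph. Ideally, two node sets receive the same representation exactly when an automorphism maps one to the other. Zhang, Xin and Dey showed that adding hyperedges in a preprocessing step keeps the Generalized Weisfeiler-Lehman-1 (GWL-1) algorithm invariant and makes it more expressive on some inputs. We bound what remains indistinguishable. Take any hypergraph on $n$ nodes with hyperedges of bounded size and arbitrary degrees, and hide each hyperedge independently with a small probability. We give an invariant preprocessing algorithm that runs in almost linear time. After it, with high probability, each aggregated GWL-1 value is shared by only $n^{o(1)}$ isomorphism classes of $k$-node sets, for every fixed $k$. In the same model the earlier method can merge $n^{k-o(1)}$ classes, and every fixed level of the Weisfeiler-Lehman hierarchy can merge $n^{\Omega(1)}$. We also show that finding the node classes exactly is as hard as solving sparse linear systems over $\mathbb F_2$.

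## 1 Introduction

Hypergraphs record interactions among groups, such as the authors of a paper or the recipients of a message. Such records are usually incomplete. A hypergraph neural network predicts a missing hyperedge by aggregating the values of its nodes, and for most architectures these values are no finer than those of GWL-1. Non-isomorphic node sets with equal values must then receive the same prediction.

Zhang, Xin and Dey (2024) counter this by covering connected sets of equal-valued nodes with new hyperedges. Their Invariance and Expressivity theorem says that GWL-1 stays invariant and becomes strictly stronger on some hypergraphs. Under sparsity and separation hypotheses, they also give a lower bound on the number of newly separated pairs of node sets. Neither result limits how many isomorphism classes stay merged.

We prove such a limit. The only source of randomness is the one that motivates the task: some hyperedges of an arbitrary ground truth are missing.

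**Contributions.**

- **A characterization of GWL-1 on incomplete hypergraphs.** Every large GWL-1 class consists of nodes in simple repeated fragments, and fragments of one shape attach to the rest of the hypergraph in few ways (Theorem 4.1).
- **A stronger invariance and expressivity theorem.** Our preprocessing is always invariant and always at least as expressive as that of Zhang, Xin and Dey. On incomplete hypergraphs it lowers the number of merged classes from as many as $n^{k-o(1)}$ to $n^{o(1)}$ (Theorem 5.1), in almost linear time (Proposition 5.2).
- **Two obstacles to exactness.** One is unconditional, and the other is a reduction from linear algebra (Proposition 6.1).

All proofs are in the Appendix.

## 2 Background

A hypergraph $\mathcal H=(\mathcal V,\mathcal E)$ has $n=|\mathcal V|$ nodes and size $N=n+\sum_{e\in\mathcal E}|e|$. Its *rank* is the largest size of a hyperedge. Hyperedges added by preprocessing may be repeated. Logarithms are natural unless a base is shown, and $n$ exceeds a sufficiently large absolute constant.

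### 2.1 Invariance and Expressivity

Two node sets are *isomorphic* if an automorphism of $\mathcal H$ maps one onto the other. A representation of $k$-node sets is *invariant* if it is constant on isomorphism classes.

**Definition 2.1.** The *ambiguity* of an invariant $k$-node representation is the largest number of isomorphism classes on which it takes one common value.

Ambiguity $1$ means that the representation is most expressive in the sense of Zhang, Xin and Dey. The trivial upper bound is $\binom nk$.

### 2.2 Generalized Weisfeiler-Lehman-1

GWL-1 (Huang and Yang, 2021) is color refinement on the node-hyperedge incidence graph. We run it to convergence and call its values *colors*. A *class* is the set of nodes, or of hyperedges, of one color. We write $u\sim v$ for equal colors.

The classes are *equitable*: equivalent nodes lie in equally many hyperedges of each class, and equivalent hyperedges contain equally many nodes of each class. Hence, if $u\sim v$, every walk from $u$ in the incidence graph is mirrored by a walk from $v$ with the same colors. Canonically numbered colors can be computed in time $O(N\log N)$ (Berkholz, Bonsma and Grohe, 2017).

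For $U\subseteq\mathcal V$, let $h(U,\mathcal H)$ be the multiset of colors in $U$. This is the value of an injective aggregation.

We write $\mathcal H^{\rm cov}$ for the augmentation of Zhang, Xin and Dey. For each node class, it adds one hyperedge covering each connected component of the subhypergraph induced by that class.

### 2.3 Incomplete Hypergraphs

**Definition 2.2.** Let $r\ge2$ and $0<\varepsilon\le1/2$. A random hypergraph is *$(r,\varepsilon)$-incomplete* if each nonempty set $e$ of at most $r$ nodes is a hyperedge independently, with some probability $p_e\le1-\varepsilon$, and there are no other hyperedges.

The main example is any fixed hypergraph of rank at most $r$ with each hyperedge hidden with probability $\varepsilon$. Block models with probabilities bounded away from $1$ are also included. Our algorithm does not know the $p_e$.

## 3 Related Work and Existing Issues

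The weakness of aggregated node values for link prediction was studied by Srinivasan and Ribeiro (2020) and Zhang et al. (2021). The labeling trick of the latter repeats the message passing for each candidate set. Jiang et al. (2026) give an expressivity hierarchy for hypergraph networks. No fixed level of the Weisfeiler-Lehman hierarchy is complete (Cai, Fürer and Immerman, 1992).

Exact isomorphism classes can be found in quasipolynomial time (Babai, 2016), recently improved to $n^{o(\log n)}$ for graphs (Chen and Li, 2026; Hajiaghayi and JafariRaviz, 2026). Fast methods are known for particular random models. These include binomial graphs (Babai, Erdős and Selkow, 1980; Verbitsky and Zhukovskii, 2024), regular graphs (Isaev et al., 2026), and uniform hypergraphs (Chakraborti et al., 2020).

The closest work is the smoothed analysis of Anastos, Kwan and Moore (2024), which improves on Gaudio, Rácz and Sridhar (2022). They flip every pair of nodes of an arbitrary graph independently. Color refinement then separates all nodes if the flip probability is slightly above $(\log n)/n$, and canonical labeling takes polynomial time if it is at least $100/n$.

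Their proofs use the expansion supplied by the inserted edges. Our model inserts nothing, and hard global structure can survive in it. We borrow two ideas from them: following the difference between the walks from two nodes with a Littlewood-Offord bound, and exposing the randomness in stages.

## 4 A Characterization of GWL-1

Fix the parameters
$$T=\Big\lceil\Big(\frac{r\log n}{\varepsilon}\Big)^2\Big\rceil,\quad D=T^{120r},\quad s=(2rD)^{70},\quad S=s^{5\lceil\log_2s\rceil},\quad Q=S^{61r\lceil\sqrt{\log n}\rceil}.$$
With $\lambda=r\log T$ we have $Q=\exp(O(\lambda^3\sqrt{\log n}))$. For fixed $r$ and $\varepsilon$, both $D$ and $s$ are polylogarithmic in $n$.

**Definition 4.1.**

- A *hub* is a node of degree greater than $D$. It is *loose* if its class has more than $rS$ nodes.
- A *piece* is a maximal set of hyperedges connected through shared non-hub nodes. It is *frequent* if it contains a hyperedge whose class has more than $S$ members.
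- A *cluster* is a maximal union of frequent pieces connected through shared loose hubs.

Frequent pieces and clusters are called *fragments*. The *boundary* of a piece consists of its hubs. The boundary of a cluster consists of its hubs that are not loose. The remaining nodes of a fragment are its *interior*.

If a node of class $X$ lies in a hyperedge of class $Y$, equitability gives $|X|\le r|Y|$. This has two consequences. Every piece containing a loose hub is frequent, so an interior node of a fragment lies in no hyperedge outside it. Also, a non-isolated node that is interior to no cluster has a class of size at most $rS$.

**Definition 4.2.** The *shape* of a fragment is its isomorphism type, with nodes carrying their colors from $\mathcal H$. Two pieces, or two clusters, are *parallel* if they have the same boundary and some color-preserving isomorphism between them fixes it pointwise.

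Parallel fragments are exchanged by an automorphism of $\mathcal H$ that fixes all nodes outside their interiors.

**Theorem 4.1.** *With probability at least $1-1/n$, an $(r,\varepsilon)$-incomplete hypergraph has the following properties.*

*(a) Every frequent piece has at most $s$ hyperedges.*

*(b) Every cluster contains at most $rs$ hubs.*

*(c) The clusters of any one shape form at most $Q$ parallel classes. So do the pieces of any one shape within any one cluster.*

The intuition is that equal colors force equations among the random hyperedges, and only a limited number of independent equations can hold by chance.

### 4.1 A Limitation of Existing Methods

Covering a fragment reveals its size but not its shape.

**Proposition 4.2.** *Fix $k,d\ge1$ and $0<\varepsilon\le 1/2$. For each statement below there are $(2,\varepsilon)$-incomplete hypergraphs on which it holds with probability $1-o(1)$.*

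*(a) The $k$-node representation $h(\cdot,\mathcal H^{\rm cov})$ has ambiguity $n^{k-o(1)}$.*

*(b) The node values of the $d$-dimensional Weisfeiler-Lehman algorithm have ambiguity $n^{\Omega(1)}$.*

## 5 Method

Our algorithm computes the shapes and writes them into the topology.

**Algorithm 1.** The input is $\mathcal H$, with parameters $r$ and $\varepsilon$.

1. Compute the colors of $\mathcal H$ and of $\mathcal H^{\rm cov}$, and the fragments of $\mathcal H$.
2. Check, in this order, that the rank is at most $r$ and that (a), (b) and the second sentence of (c) in Theorem 4.1 hold. If a check fails, return $\hat{\mathcal H}=\mathcal H^{\rm cov}$.
3. Give each node a *label*: its two colors, and the shapes of the frequent piece and the cluster to which it is interior, where these exist. Let $C_1,\dots,C_t$ be the sets of equally labeled nodes, sorted by label.
4. Put $b=\lceil\log_2n\rceil$ and $c=b+r$. If $t>c$, add for each $1\le j\le b$ the hyperedge
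$$B_j=C_j\cup C_{b+1}\cup\dots\cup C_c\cup\bigcup\{C_i: i>c,\ \text{binary digit $j$ of $i-1$ is }1\}.$$
5. For each $v\in C_i$, add at most $c$ copies of $\{v\}$ so that its degree is congruent to $\min(i,c+1)$ modulo $c+1$. Return the result $\hat{\mathcal H}$.

### 5.1 Algorithm Guarantees

**Prediction Guarantees.** The following is our main result.

**Theorem 5.1 (Invariance and Nearly Full Expressivity).**

1. *For every hypergraph $\mathcal H$ and every $k$, the representation $h(\cdot,\hat{\mathcal H})$ is invariant with respect to $\mathcal H$. It separates any two $k$-node sets that $h(\cdot,\mathcal H^{\rm cov})$ separates.*
2. *If $\mathcal H$ is $(r,\varepsilon)$-incomplete, then with probability at least $1-1/n$, simultaneously for all $k$, its ambiguity is at most*
$$(Q+k)^{3k}.$$
*Two rounds of GWL-1 on $\hat{\mathcal H}$ suffice for this bound.*

For fixed $r,\varepsilon,k$, the ambiguity is $\exp(O(\sqrt{\log n}\,(\log\log n)^2))=n^{o(1)}$. There is no assumption on degrees, density or separation.

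**Time Complexity.**

**Proposition 5.2.** *On every input, Algorithm 1 runs in deterministic time $N\log N\cdot\exp(\lambda^{O(1)}\sqrt{\log n})$ and adds $O(n(r+\log n))$ incidences.*

Thus there is an absolute constant $c_0>0$ such that, whenever $r$ and $\log(1/\varepsilon)$ are at most $(\log n)^{c_0}$, the time is $N^{1+o(1)}$ and the ambiguity for fixed $k$ is $n^{o(1)}$. Hyperedges may grow with $n$, and the hidden fraction may tend to zero.

## 6 Discussion

Some hypothesis on $\mathcal H$ is necessary. On an intact $n$-cycle, any aggregation of invariant node values has ambiguity $\lfloor n/2\rfloor$ for $k=2$. Even on incomplete hypergraphs, there are two obstacles to ambiguity $1$.

**Proposition 6.1.**

*(a) There are $(2,\varepsilon)$-incomplete hypergraphs on which, with probability $1-o(1)$, every aggregation of invariant node values has ambiguity $\Omega(\log n)$ for $k=2$.*

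*(b) Let $\gamma\ge1$. Suppose that the node isomorphism classes of every $(8,(\log n)^{-3})$-incomplete hypergraph can be found in time $N^{\gamma+o(1)}$ with probability $3/4$. Then solvability of a linear system over $\mathbb F_2$ with $N_0$ nonzero entries can be decided in time $N_0^{\gamma+o(1)}$ with probability $2/3$.*

The parameters in (b) lie in the range where Algorithm 1 takes almost linear time. This obstacle is conditional. We know of no general method for sparse systems that substantially beats the quadratic bound of Wiedemann (1986).

We do not know whether $Q$ can be made polylogarithmic, or whether the restriction on the rank can be removed. Our constants are very large, so the results are asymptotic, and we report no experiments.

## 7 Conclusion

Once a small random fraction of the hyperedges is missing, the large GWL-1 classes of a hypergraph of bounded rank come from simple repeated fragments. Their shapes can be computed in almost linear time. Encoding these shapes as hyperedges preserves invariance and brings plain node aggregation within a factor $n^{o(1)}$ of a most expressive representation.

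# Appendix

## A Proofs

### A.1 Notation and Anti-Concentration

Put $p=1-\varepsilon$. Generate $\mathcal H$ by first placing each set $e$ in a family $\mathcal F$ with probability $p_e/p$, and then keeping each member of $\mathcal F$ with probability $p$. We condition on $\mathcal F$ and call its members *candidates*. There are at most $n^r$ of them. The independent bits $\xi_e$ indicate which are kept, and "hyperedge" always means a kept candidate.

An event is *negligible* if its probability is at most $n^{-2}$. Since $r\log n/\varepsilon\le\sqrt T$, we have $p^T\le e^{-\varepsilon T}\le n^{-r\sqrt T}$. Set
$$M=T^3,\qquad\Delta=2rD,\qquad w=D^{2/3},\qquad D_j=D+3w(M+1)j\quad(0\le j\le T).$$
Then $D_j\le2D$ and $s=\Delta^{70}$.

Let $G_j$ be the graph on the hyperedges in which two are adjacent if they share a node of degree at most $D_j$. Write $\operatorname{dist}_j$ for its distance and $\mathcal B_j(f,t)$ for its balls. A ball of radius $1$ has at most $\Delta$ members. The pieces are the components of $G_0$.

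A node is *heavy* if it lies in at least $D/2$ candidates. Every hub is heavy. Let $\mu(a)$ be the expected degree of a node $a$. By Chernoff's bound, the following event $\Omega$ has negligible complement: every node with $\mu(a)\le3D$ has $|\deg a-\mu(a)|<w$, and every other node has degree greater than $2D$.

We use two standard facts.

**(F1)** An affine function of the bits with at least $\nu$ positive coefficients takes any given value with probability $O(1/\sqrt{\varepsilon\nu})$. Indeed, once the other bits are fixed, a level set is an antichain. The LYM inequality bounds its probability by the largest binomial probability (cf. Erdős, 1945).

**(F2)** An affine system of rank $t$ holds with probability at most $p^t$, because the other bits determine $t$ pivot bits (cf. Odlyzko, 1988).

**Lemma A.1.** *Consider $4rq$ integer affine functions of the bits. Suppose that each has at least $\nu$ positive coefficients and that each bit occurs in at most $r$ of them. Their values can be covered by $q$ intervals of length $\ell\ge1$ with probability at most*
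$$\big(Cq\ell\sqrt{r/(\varepsilon\nu)}\big)^q,$$
*where $C$ is an absolute constant.*

*Proof.* Order the functions at random. For each function, consider the fraction of its positive bits that occur in no earlier function. This has expectation at least $1/r$, so in some order the fractions sum to at least $4q$. At least $2q$ of them are then at least $1/(2r)$.

Reveal the bits of $2q$ such functions, one function at a time, in this order. If the cover exists, at least $q$ of these values are within $\ell$ of an earlier one. By (F1), each value has this property with conditional probability $O(q\ell\sqrt{r/(\varepsilon\nu)})$. Sum over the at most $4^q$ sets of $q$ positions. ∎

### A.2 Properties of GWL-1

For a node $u$, let $E_u$ be the set of hyperedges containing it. For a hyperedge $u$, let $E_u=\{u\}$.

**Lemma A.2.** *On $\Omega$, outside a negligible event, the following holds for all $u\sim v$ and all $j<T$. Call a hyperedge $e$ private if*
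$$\operatorname{dist}_j(E_u,e)<\operatorname{dist}_{j+1}(E_v,e).$$
*The private hyperedges contain at most $M$ heavy nodes in total, and each satisfies $\operatorname{dist}_{j+1}(E_u,e)<T$.*

*Proof.* Call a vector on nodes or on hyperedges *balanced* if it sums to zero on every class. By equitability, balance is preserved by the incidence matrix and its transpose. It is also preserved by restriction to the nodes whose degrees lie in a given set.

**1. An exploration.** Fix $j$, and fix two nodes or two candidates $u,v$. Define $F_u,F_v$ like $E_u,E_v$, but using candidates.

We perform one run for each threshold $d=D_j+3wi$, where $0\le i\le M$. Revealed bits stay revealed between runs. A node $a$ is *borderline* for $d$ if $|\mu(a)-d|\le w$. Such a node is heavy, and it is borderline for no other threshold.

A run starts with $y=\mathbf 1_{F_u}-\mathbf 1_{F_v}$ and repeats the following step $|\mathcal F|+1$ times. Reveal the bits on the support of $y$. If a revealed candidate contains a node borderline for $d$, abandon the run. Otherwise compute
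$$x_a=\mathbf 1[\mu(a)\le d]\sum_{e\ni a}\xi_ey_e,$$
and replace $y_e$ by $\sum_{a\in e}x_a$ for every candidate $e$.

Let $\Omega'$ be the event that $\Omega$ holds and $u\sim v$. On $\Omega'$, the condition $\mu(a)\le d$ agrees with $\deg a\le d$ wherever it matters. So the vector $(\xi_ey_e)_e$ is balanced at every step.

**2. Few steps reveal anything.** Call a step *fresh* if it reveals a new bit. The vector $y$ is known before the step, and $\Omega'$ requires the nontrivial equation $\sum_e\xi_ey_e=0$. Hence the probability that $\Omega'$ holds and there are $T$ fresh steps is at most $p^T$.

**3. No step meets many new heavy nodes.** Put $q=rT$ and $K=4rq\le T^2$. Condition on the history before a fresh step. Suppose that the candidates about to be revealed contain $K$ heavy nodes that lie in no previously revealed candidate. Choose one of these candidates through each of the $K$ nodes, obtaining a set $F^*$.

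To bound the conditional probability of $\Omega'$, reveal all bits outside $F^*$. Let $b_a$ count the hyperedges outside $F^*$ that contain $a$, and let $k_a$ count the members of $F^*$ that contain $a$. The intervals $[b_a,b_a+k_a]$ with $k_a>0$ have total length at most $rK$. Apply Lemma A.1 to the values $b_a$ of the $K$ nodes, with $\nu=D/3$ and $\ell=rK$. Except with probability $e^{-T}$, the union of the intervals has more than $q$ connected components.

For each component $Z$, the set $V_Z=\{a:\deg a\in Z\}$ does not depend on the bits in $F^*$. Balance requires
$$\sum_e\xi_ey_e\,|e\cap V_Z|=0.$$
Each of these equations involves a bit of $F^*$, and each such bit occurs in at most $r$ of them. A spanning set of columns must meet every nonzero row, so the rank is at least $q/r=T$. By (F2), the conditional probability of $\Omega'$ is at most $e^{-T}+p^T$ in total.

**4. Conclusion.** Take a union bound over $u,v,j$ and the first $T$ fresh steps. Outside a negligible event, $\Omega'$ implies that there are fewer than $T$ fresh steps and that the revealed candidates contain at most $KT\le M$ heavy nodes. So one of the $M+1$ runs is completed.

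Let $d$ be its threshold. For hyperedges $e,e'$, let $A_{ee'}$ count their common nodes of degree at most $d$. On hyperedges, this run computes the vectors $A^t(\mathbf 1_{E_u}-\mathbf 1_{E_v})$. Since $D_j\le d\le D_{j+1}$, a private hyperedge is reached from $E_u$ before it is reached from $E_v$. It therefore gets a positive entry and is revealed. This proves the first claim.

Each newly revealed candidate outside $F_u\cup F_v$ shares a node of degree at most $D_{j+1}$ with a hyperedge revealed earlier. So every revealed hyperedge is at $G_{j+1}$-distance less than $T$ from $E_u\cup E_v$. For a private hyperedge, $E_u$ is the nearer set. ∎

**Lemma A.3.** *Outside a negligible event, the following holds for all $j,t$ and all hyperedges $f\sim g$. If $\mathcal B_j(f,t)$ and $\mathcal B_j(g,t)$ are disjoint, and each has at most $s^2$ members and contains at most $M$ heavy nodes, then $|\mathcal B_j(f,t)|\le s$.*

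*Proof.* Fix $f,g,j$ and $t\le n^r$. Call a node *open* if its degree is at most $D_j$. Let $A_{ee'}$ count the open nodes common to two hyperedges. *Level* $\ell\le t$ consists of the hyperedges at distance $\ell$ from $f$. A *descendant* of a hyperedge is one reached from it by a path that rises one level at every step.

We bound the probability of a counterexample by a union bound over guesses. First guess $2M$ bits saying which heavy nodes are open, in order of discovery. All other nodes are open.

Reveal $\xi_f$ and $\xi_g$. Explore the ball of $g$ breadth first, revealing all candidates at the open nodes of hyperedges at distance less than $t$. Then do the same from $f$. Let $\mathcal F_\ell$ be the candidates newly revealed when level $\ell$ is built. In a counterexample with the right guess, disjointness implies that the kept members of $\mathcal F_\ell$ form level $\ell$.

Let $a$ lie in level $\ell(a)<\ell$. By mirroring, some $b\sim a$ lies within distance $\ell(a)$ of $g$. Equitability gives
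$$(A^{\ell-\ell(a)}\mathbf 1)_a=(A^{\ell-\ell(a)}\mathbf 1)_b.\tag{1}$$
Just before $\mathcal F_\ell$ is revealed, the right side is known. The left side is affine in the bits of $\mathcal F_\ell$, with nonnegative coefficients. The coefficient of $e$ is positive exactly when $e$ shares an open node with a descendant of $a$ in level $\ell-1$.

**Case 1: level $MT$ is nonempty.** With $(a,b)=(f,g)$, equation (1) is nontrivial at each of $MT$ levels. This case has probability at most $4^Mp^{MT}$.

**Case 2: level $MT$ is empty.** Put $\sigma=\Delta^{68}$. Some level $\ell_0$ has more than $s/(MT)\ge M\sigma\Delta$ members.

Choose $a_1,\dots,a_M$ greedily. Let $a_i$ have maximal level among the hyperedges with at least $\sigma$ uncovered descendants in level $\ell_0$, and declare these descendants covered. By maximality, fewer than $\sigma\Delta$ are covered at each step. So $f$ always remains eligible, and all $M$ choices are possible. Also $\ell(a_i)\le\ell_0-68$.

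For each of the ten levels $\ell_0-9\le\ell\le\ell_0$, the hyperedge $a_i$ has at least $\sigma/\Delta^9=\Delta^{59}$ descendants in level $\ell$ that descend from none of $a_1,\dots,a_{i-1}$. These are ancestors of the hyperedges that it newly covered.

Guess $\ell_0$, and guess the positions of the $a_i$ and their partners $b_i$ in the order of discovery. There are at most $MT\,s^{4M}$ choices.

At each of the ten levels, put a candidate of $\mathcal F_\ell$ in block $i$ if $i$ is the first index whose equation (1) involves it. The blocks are known before the level is revealed. For a right guess, each has at least $\Delta^{59}$ members. Equation $i$ involves only blocks $1,\dots,i$, and it has positive coefficients on block $i$. Reveal the blocks in order. By (F1), each equation holds with conditional probability at most $\Delta^{-29}$.

This case therefore has probability at most
$$4^M\cdot MT\cdot\Delta^{280M}\cdot\Delta^{-290M}\le\Delta^{-M}.$$
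Both bounds remain negligible after summing over $f,g,j,t$. ∎

From now on, assume $\Omega$ and the conclusions of Lemmas A.2 and A.3.

**Lemma A.4.** *A hyperedge whose class has more than $S$ members lies in a component of $G_3$ with at most $s$ members.*

*Proof.* Put $I=\lceil\log_2s\rceil$, so that $I+3\le T$. We show by induction on $0\le i\le I$ that
$$|\mathcal B_{I+3-i}(f,2^i)|\le s\quad\text{whenever the class of $f$ has more than $s^{5i}$ members.}$$
For $i=I$ this proves the lemma, since a ball of radius at least $s$ with at most $s$ members is a whole component. For $i=0$ it holds because $\Delta\le s$.

Assume it for $i<I$. Put $t=2^i$ and $j=I+3-i$, and measure distances in $G_j$. By mirroring, if one member of a class is within distance $\ell$ of another class, then all its members are.

We claim that if a class $X$ has $|X|>s^{5i+2}$, then every class $Y$ within distance $t$ of $X$ has $|Y|\ge|X|/s$. Use induction on the distance. A class $Y\ne X$ is adjacent to a nearer class $Y'$, so
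$$|Y|\ge|Y'|/\Delta\ge|X|/(s\Delta)>s^{5i}.$$
The balls of radius $t$ about the members of $Y$ therefore have size at most $s$. They cover $X$, which proves the claim.

Now let the class of $f$ have more than $s^{5i+5}$ members. Applying the claim three times, every class within distance $3t$ of it has more than $s^{5i}$ members. Hence $|\mathcal B_j(f,4t)|\le s^4$, and $|\mathcal B_j(g,2t)|\le s^2$ for every $g\sim f$.

Choose $g\sim f$ outside $\mathcal B_j(f,4t)$. The balls of radius $2t$ about $f$ and $g$ are disjoint. So the members of $\mathcal B_{j-1}(f,2t)$ are private for $(f,g)$ at index $j-1$, and symmetrically for $g$. By Lemma A.2, each of these two balls in $G_{j-1}$ contains at most $M$ heavy nodes. Lemma A.3 gives $|\mathcal B_{j-1}(f,2t)|\le s$. ∎

We next control the hubs. Write $u\to z$ if $z$ is heavy and there is a sequence of at most $T$ hyperedges such that the first contains $u$, the last contains $z$, and consecutive ones share a node $a$ with $\mu(a)\le D_1+w$. On $\Omega$, every node of degree at most $D_1$ satisfies this inequality, and every node satisfying it has degree at most $D_2$.

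Call a node *free* if its class has more than $s^2$ members and all its hyperedges lie in components of $G_3$ of size at most $s$. Loose hubs are free by Lemma A.4.

A frequent piece with more than one hyperedge also contains a free node. Indeed, a hyperedge of the piece whose class exceeds $S$ contains a non-hub $u$. The class of $u$ has more than $S/D>s^2$ members, and all hyperedges at $u$ belong to the piece.

**Lemma A.5.** *A free node $u$ has at most $M$ out-neighbors. They include all hubs of all pieces containing $u$.*

*Proof.* Witnesses for $M+1$ out-neighbors would lie in at most $M+1$ components of $G_3$, containing at most $(M+1)rs\le s^2$ nodes. Choose $v\sim u$ outside these components. The last hyperedges of the witnesses are private at index $2$, contradicting Lemma A.2.

For a piece containing $u$, choose $v\sim u$ outside its component of $G_3$. All hyperedges of the piece are private at index $0$. Their $G_1$-distance from $E_u$ is thus less than $T$. ∎

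A *trace with $\rho$ roots* is a sequence of nodes in which every term, with at most $\rho$ exceptions, is an out-neighbor of an earlier term that has at most $M$ out-neighbors. The next bound is unconditional.

**Lemma A.6.** *Let $t\le T$ and $Y\ge D$. Consider the event that some trace with $\rho$ roots and length at most $t$ contains either*

- *$4rq$ distinct nodes of degree at least $Y$ that have at most $q$ different degrees, or*
- *$4rq$ disjoint pairs $(z,z')$, each with $\deg z=\deg z'$ and with at least $Y$ hyperedges containing $z$ but not $z'$.*

*Its probability is at most $2n^\rho T^{6t}(T^3/\sqrt Y)^q$.*

*Proof.* Independently of $\mathcal H$, put each candidate in a set $J$ with probability $1/(4T^2)$. Fix an outcome in the event, together with a trace and its selected nodes or pairs. Associate with them the $4rq$ functions $\deg z$, or $\deg z-\deg z'$.

The arcs of the trace are witnessed by at most $T^2$ hyperedges, and $J$ avoids these with probability at least $3/4$. By Chernoff's bound, with probability at least $3/4$ every associated function has at least $\nu=Y/(8T^2)$ positive bits in $J$. It thus suffices to bound the probability of the event together with these two properties, and to double the result.

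Condition on $J$ and on the bits outside $J$. This determines the arcs that have witnesses outside $J$, and these are arcs of $\mathcal H$. There remain at most $n^\rho(T^4+2)^t$ possible traces, each with at most $(T+2)^t$ selections. The product is at most $n^\rho T^{6t}$.

For each choice, apply Lemma A.1 to the bits in $J$ with $\ell=1$. Since $q\le T$ and $r/\varepsilon\le\sqrt T$, the resulting bound is at most $(T^3/\sqrt Y)^q$. ∎

**Proof of Theorem 4.1.** Part (a) follows from Lemma A.4. Put
$$q_0=\lceil\log n\rceil,\qquad q_1=\lceil\sqrt{\log n}\rceil,\qquad m=4rq_0.$$

**Part (b).** Let $\Gamma$ be the graph on the loose hubs in which two are adjacent if they lie in a common piece. By mirroring, if one node of color $X$ has a neighbor of color $X'\ne X$, then all nodes of color $X$ do.

Suppose that a component of $\Gamma$ has at least $m$ nodes. We find $m$ nodes that have at most $q_0$ colors and form a union of at most $4r$ connected sets.

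If some set of at most $q_0$ colors induces a component with at least $m$ nodes, take a connected subset of size $m$. Otherwise the large component has more than $q_0$ colors. Choose $q_0$ of them that are connected in the adjacency graph of colors. They induce more than $(4r)^2q_0$ nodes, in components of size less than $m$, so there are more than $4r$ components. In each of $4r$ components, lift a spanning tree on the chosen colors. This gives a connected set with one node of each color.

By Lemma A.5, the $m$ nodes form a trace with $4r$ roots. By Lemma A.6 with $Y=D$, this has probability at most $2n^{4r}T^{(24r+3-60r)q_0}$, which is negligible.

Hence every cluster has fewer than $m$ loose hubs. If it has any, Lemma A.5 bounds its number of hubs by $mM\le rs$. Otherwise it is a single piece, and (a) applies.

**Part (c).** Put $Y=D^{4q_1}$. A hyperedge *separates* two nodes if it contains exactly one of them. Call two nodes *far* if at least $2Y$ hyperedges separate them, and *near* otherwise.

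We first show that a color-preserving isomorphism $\varphi$ between two frequent pieces, or two clusters, has fewer than $12rq_1$ hubs $z$ that are far from $\varphi(z)$. This is trivial for a single hyperedge.

Otherwise suppose there are $12rq_1$ such hubs. Each node occurs in at most two of the pairs $(z,\varphi(z))$, so $4rq_1$ of the pairs are disjoint. The two nodes of each pair have equal degrees, and we can orient the pair as Lemma A.6 requires.

These pairs lie in a trace with two roots and length at most $2m+8rq_1\le4m$. For a cluster with loose hubs, first list those hubs in a connected order. For a piece, first list one free node. Then append the required hubs, using Lemma A.5. Since $q_1^2\ge q_0$, Lemma A.6 bounds the probability by
$$2n^2\,T^{96rq_0+3q_1-240rq_1^2},$$
which is negligible.

Now consider one of the collections in (c), and let $W$ be the union of the boundaries of its members. Then $|W|\le S^2$. For pieces within a cluster this follows from (b). For clusters of one shape, the boundaries meet at most $rs$ classes, each of size at most $rS$.

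Let $\approx$ be the equivalence relation on $W$ generated by nearness. Call a fragment *exceptional* if one of its hyperedges separates a near pair in $W$. There are at most $2YS^4$ exceptional fragments. In every other fragment, each hyperedge meets $W$ in a union of $\approx$-classes.

Fix a member $P_0$ of the collection, and a color-preserving isomorphism $\varphi_P:P_0\to P$ for every member $P$. The *record* of $P$ is the set of far pairs $(z,\varphi_P(z))$ with $z$ on the boundary of $P_0$. There are at most $(S^4+1)^{12rq_1}\le S^{60rq_1}$ records.

Let $P,P'$ be non-exceptional and have the same record. Then $\psi=\varphi_{P'}\varphi_P^{-1}$ keeps each boundary node in its $\approx$-class. For a hyperedge $e$ of $P$, the sets $e\cap W$ and $\psi(e)\cap W$ are unions of $\approx$-classes and meet the same classes. They are therefore equal. So $\psi$ remains an isomorphism when it is replaced by the identity on the boundary, and $P,P'$ are parallel.

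The number of parallel classes is at most $2YS^4+S^{60rq_1}\le Q$. We excluded five negligible events, whose total probability is less than $1/n$. ∎

**Proof of Proposition 4.2.** In both parts, hide each edge with probability $\varepsilon$ and pad with isolated nodes.

(a) For even $\ell$ there are $\ell^{\Omega(\ell)}$ non-isomorphic connected cubic graphs on $\ell$ nodes. So for some $\ell=O(\log n/\log\log n)$ we can take a disjoint union of $\lfloor n/\ell\rfloor$ different ones. Each stays intact with probability at least $2^{-3\ell/2}=n^{-o(1)}$. With probability $1-o(1)$, therefore, $n^{1-o(1)}$ of them do.

In $\mathcal H^{\rm cov}$ each intact component receives one covering hyperedge of size $\ell$, and all their nodes still have one color. Choosing one node from each of $k$ intact components gives $n^{k-o(1)}$ non-isomorphic sets.

(b) Let $Z_0,Z_1$ be non-isomorphic graphs that the $d$-dimensional algorithm does not distinguish (Cai, Fürer and Immerman, 1992). For $\beta\in\{0,1\}^j$, take a path $v_1,\dots,v_j$ and join $v_i$ to every node of its own copy of $Z_{\beta_i}$.

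The path nodes are recognizable by their degrees, so different strings give non-isomorphic graphs rooted at $v_1$. All roots receive the same value, as one sees by playing the bijective pebble game separately in each copy. Take $j=\lfloor c\log n\rfloor$ for a small constant $c>0$, and $\lfloor\sqrt n\rfloor$ copies for each string. With probability $1-o(1)$ every string has an intact copy, and the ambiguity is at least $2^j$. ∎

### A.3 Algorithm Guarantees

**Proof of Theorem 5.1.**

**1. Invariance.** The checks and labels do not depend on the names of the nodes. So every automorphism of $\mathcal H$ is an automorphism of $\hat{\mathcal H}$ and preserves its GWL-1 values.

**2. Comparison.** If a check fails, then $\hat{\mathcal H}=\mathcal H^{\rm cov}$. Otherwise we show that two rounds of GWL-1 recover the labels.

The first round determines degrees, and hence $\min(i,c+1)$ for a node of $C_i$. The sets $B_j$ are the only hyperedges with more than $r$ nodes, and $B_j$ meets exactly one of $C_1,\dots,C_b$, namely $C_j$. In the second round each node therefore learns which $B_j$ contain it. This determines $i$ when $i>c$. Since the label includes the color in $\mathcal H^{\rm cov}$, part 1 follows.

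**3. Expressivity.** Assume the conclusions of Theorem 4.1, so that all checks pass. Fix fewer than $k$ nodes, and let $G$ be their pointwise stabilizer in $\operatorname{Aut}(\mathcal H)$. We claim that $G$ has at most $(Q+k)^3$ orbits on the nodes of any one label.

For isolated nodes there are at most $k$ orbits. For other nodes interior to no cluster there are at most $rS\le Q$.

In the remaining case the label prescribes the shape of the cluster. Parallel clusters whose interiors contain no fixed node can be exchanged within $G$. So every orbit meets the interior of one of at most $Q+k$ clusters. In such a cluster there are at most $rs$ choices of a hub. For a non-hub, the label also prescribes the shape of its piece. The same exchange argument leaves at most $Q+k$ pieces, each with at most $rs\le Q$ nodes. This proves the claim.

Choosing nodes one at a time, there are at most $(Q+k)^{3k}$ orbits of $k$-tuples with a given sequence of labels. The value $h(U,\hat{\mathcal H})$ determines the multiset of labels in $U$, which proves part 2. ∎

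For the running time we use the framework of Schweitzer and Wiebking (2019). A *labeling coset* of a set $W$ is a coset of bijections $W\to\{1,\dots,|W|\}$, given by generators. An *object* over $W$ is built from elements and labeling cosets of $W$ by forming sets and tuples. Objects over $\{1,\dots,|W|\}$ have canonical string encodings, computable in polynomial time (their Section 9).

**Theorem A.7 (Wiebking, 2020, Section 6).** *For an object $X$ of size $z$ over $W$, one can compute in time $(z+|W|)^{(\log|W|)^{O(1)}}$ a labeling coset $\operatorname{CL}(X)$ that is a coset of $\operatorname{Aut}(X)$ and commutes with renaming $W$.*

Relabeling $X$ by any member of $\operatorname{CL}(X)$ gives a canonical form. The replacement of pieces by cosets below follows Schweitzer and Wiebking.

**Proof of Proposition 5.2.** Step 1 and the checks of the rank, (a) and (b) take time $O(N\log N)$. Suppose that these checks pass.

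**Pieces.** Apply Theorem A.7 to each frequent piece $P$, which has at most $rs$ nodes. This gives a string for its shape. Restrict its canonical labelings to the boundary and renumber their images in increasing order, obtaining a labeling coset $\Lambda_P$.

For pieces $P,P'$ of one shape, a bijection of their boundaries extends to an isomorphism exactly when it carries $\Lambda_P$ to $\Lambda_{P'}$. So the parallel classes correspond to the distinct triples (shape, boundary, coset). Sorting these triples completes Step 2.

**Clusters.** Let $W$ be the set of at most $rs$ hubs of a cluster. For its $i$-th shape of piece, in sorted order, let $X_i$ be the object that lists the boundary, coset and multiplicity of each parallel class. Each coset is extended to $W$ by giving the remaining nodes the remaining numbers in all ways. The object $X_i$ has at most $Q$ entries. A bijection between the hub sets of two clusters extends to an isomorphism exactly when it preserves colors and these objects, shape by shape.

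Let $\Lambda_0$ consist of the labelings of $W$ in order of color. Compute $\Lambda_i=\operatorname{CL}(X_i,\Lambda_{i-1})$ successively, replacing multiplicities by their ranks during each call. The final coset is canonical, and its group preserves exactly the colors and all the $X_i$. Relabeling these data by any of its members gives a string for the shape of the cluster.

There are $O(N)$ calls to Theorem A.7. Each costs
$$(Qs)^{(\log s)^{O(1)}}=\exp(\lambda^{O(1)}\sqrt{\log n}).$$
Sorting the strings and replacing them by their ranks fits within the stated bound. Steps 4 and 5 add at most $bn+cn$ incidences, while $\mathcal H^{\rm cov}$ adds $n$. ∎

### A.4 Obstacles to Exactness

**Proof of Proposition 6.1.** (a) Take disjoint cycles of length $\ell=\lfloor\frac12\log_2n\rfloor$. With probability $1-o(1)$, one stays intact. Its nodes are all isomorphic, while its pairs fall into $\lfloor\ell/2\rfloor$ isomorphism classes.

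(b) We combine parity gadgets in the style of Cai, Fürer and Immerman with additive shares in the style of Ishai, Sahai and Wagner (2003).

**The system.** Make the system homogeneous with a new variable $t$. Add auxiliary variables so that every equation has at most three variables and every variable occurs in at most three equations. The size remains $O(N_0)$, and the question is whether some solution has $t=1$.

Put $\ell=\lceil\log N_0\rceil$. Give each variable $\ell$ *shares*, except that $t$ is its own single share. For each equation, form the complete graph on the shares of its variables, with a new variable on every edge. At each share, impose the *local equation* that it equals the sum of its incident edge variables.

Adding these local equations recovers the original equation, with each variable replaced by the sum of its shares. Using partial sums, split each local equation into $O(\ell)$ short equations with at most three variables.

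**The hypergraph.** Each variable $v$ of the new system gets two nodes $v^0,v^1$ and a gadget consisting of the hyperedge $\{v^0,v^1\}$. Each short equation $v_1+\dots+v_j=0$ gets a gadget consisting of the hyperedges $\{v_1^{c_1},\dots,v_j^{c_j}\}$ with $\sum c_i$ even. Take $\ell$ copies of every gadget, for a total of $N_1=N_0\ell^{O(1)}$ copies.

Introduce $O(N_1^{1/5})$ *tag* nodes. Give each copy its own set of five tags, and add these tags to its hyperedges. Finally, order the tags by degree and attach $i\lceil N_1^{3/5}\rceil$ pendant edges to the $i$-th tag. The rank is at most $8$ and the size is $O(N_1)$.

Hide each hyperedge with probability $\varepsilon=(\log n)^{-3}$. With probability $1-o(1)$, the following hold.

1. The tags have distinct degrees, larger than all other degrees. This follows from Chernoff's bound.
2. Every gadget has an intact copy, since each gadget fails with probability at most $(4\varepsilon)^\ell$.
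3. Every original variable has a *good* share, meaning that all copies of the equation gadgets of its local equations are intact. Different shares fail independently, each with probability $O(\varepsilon\ell^2)=o(1)$.

**Correctness.** By 1, an automorphism fixes all tags. By 2, it preserves every pair $\{v^0,v^1\}$, and the indicator of the pairs that it swaps satisfies all short equations. So if $t^0$ and $t^1$ are isomorphic, the system is solvable.

Conversely, take a solution with $t=1$. Put the value of each variable on one good share, and set the other shares to zero. Each original equation has either no variable or two variables equal to $1$. In the second case, set the edge variable between their chosen shares to $1$. Set all other edge variables to zero, and fill in the partial sums.

Nonzero variables now occur only in short equations whose gadgets are intact. Swapping their pairs is therefore an automorphism, and it exchanges $t^0$ and $t^1$. So the node isomorphism classes decide the system. ∎
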